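\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Event-triggered leader-following for linear multi-agent systems:
a short proof of the Cheng--Ugrinovskii theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Cheng and
Ugrinovskii on event-triggered leader-following for identical linear agents on a
fixed directed graph. Under their conditions on the graph, the gain and the
triggering parameters, the tracking error obeys an explicit asymptotic bound and
Zeno behavior does not occur. We read both conclusions off one estimate of the
Lyapunov function, with no differential inequality for the measurement errors. The
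proof gives the same tracking bound and a larger lower bound on the inter-event
times, and it removes the upper limit on the decay rates of the thresholds. For
their second triggering rule, designed for undirected graphs, a change of weight
excludes Zeno behavior and divides the tracking bound by the condition number of
the pinned Laplacian. A scalar example attains the bound of the first theorem.
\end{abstract}

\section{Introduction}

In event-triggered control, an agent holds its input constant until a measurement
error reaches a threshold \cite{Tabuada2007,Dimarogonas2012}. The analysis of such
a scheme has to show that the control goal is met despite this error. It also has
to show that the events are separated in time, which is often the more delicate
task; see \cite{Borgers2014} and the survey \cite{Nowzari2019}.

For single integrators with thresholds bounded away from zero, the second task has
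an elementary solution. The state must travel a fixed distance between events, and
it does so at bounded speed. This argument appears in \cite{Seyboth2013} and, for
a recent leader-following design, in \cite{Gkesoulis2026}. For general linear
agents it is common to derive a differential inequality for the norm of each
measurement error. Solving it gives a logarithmic bound on the inter-event times;
see, e.g., \cite{CU2016,ChengLi2019}.

Cheng and Ugrinovskii \cite{CU2016} treated leader-following for general linear
agents with a possibly unstable leader, using the combinational measurements of
\cite{Fan2013}. Their main result, \cite[Theorem~1]{CU2016}, applies to directed
graphs with a spanning tree rooted at a follower that observes the leader. Under a
Riccati inequality and restrictions on the triggering parameters, it bounds the
asymptotic tracking error and excludes Zeno behavior. Their proof, the only one
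known to us, has two comparison arguments. The first integrates a Lyapunov
inequality with $N$ exponential forcing terms. The second divides each inter-event
interval at the zeros of the measurement error, differentiates the norm of that
error on each piece, solves the resulting inequality, and bounds its
interval-dependent forcing term uniformly.

In this paper, we prove that theorem in full without the second comparison
argument. Although the agents' states may grow exponentially, the combinational
state satisfies a closed linear equation driven only by its own past values. Once
it is bounded, so is its speed, and the argument for single integrators applies.
The first comparison argument also shortens. We freeze the forcing term at a time
$\tau$, which leaves an inequality with constant coefficients. The choice $\tau=0$
then separates the events, and $\tau\to\infty$ gives the tracking bound.

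The Lyapunov function and the matrix estimates for its derivative are those of
\cite{CU2016}, and we derive them in full. Restarting an estimate at a late time is
a standard device from input-to-state stability \cite{Khalil2002}. Our contribution
is to show that this device and the speed bound replace the rest of the original
proof, and that they give more. The lower bound on the inter-event times increases,
and the upper limit on the decay rates of the thresholds disappears. Without that
limit, the tracking bound can be optimized by rescaling the parameters.

A second triggering rule, for undirected graphs, is the subject of
\cite[Theorem~2]{CU2016}, whose proof is only outlined there. As a supplement, we
treat this rule with a Laplacian-weighted Lyapunov function of the kind used in
\cite{Dimarogonas2012}. Under the same hypotheses we exclude Zeno behavior and
obtain a tracking bound at least as small, without diagonalizing the system. For
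this rule our explicit inter-event estimate differs from the one in \cite{CU2016},
which we do not claim to recover.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:directed} proves
the main theorem. The undirected rule is treated in Section~\ref{sec:undirected}.
Section~\ref{sec:example} gives a system that attains the main bound, and
Section~\ref{sec:concl} concludes.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced
matrix norm. Symmetric matrices are compared in the semidefinite order, and
$\lambda_{\min}(\cdot)$, $\lambda_{\max}(\cdot)$ are their extreme eigenvalues. We
use freely that this order is preserved under the Kronecker product $\otimes$ with
a positive semidefinite matrix.

\section{Problem statement and preliminaries}
\label{sec:prelim}

\subsection{The communication graph}

The leader has index $0$, and the followers $1,\dots,N$ are the nodes of a directed
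graph $\mathcal G$ without self-loops. Put $a_{ij}=1$ if follower $i$ receives
information from follower $j$, and $g_i=1$ if it observes the leader; otherwise
these numbers are zero. With $d_i=\sum_j a_{ij}$, the pinned Laplacian is
\[
M=\mathrm{diag}\{d_i+g_i\}-[a_{ij}].
\]
It is denoted $\mathcal L+G$ in \cite{CU2016}. The absolute values of the entries
in its $i$th row sum to $2d_i+g_i$.

The design starts from a matrix
$\Theta=\mathrm{diag}\{\vartheta_1,\dots,\vartheta_N\}>0$ such that
\begin{equation}\label{H}
H=\Theta^{-1}M+M'\Theta^{-1}>0 .
\end{equation}
In \cite{CU2016} the spanning tree assumption serves to provide such a matrix, and
the theorem is stated in terms of it. We likewise take $\Theta$ as given, and
(\ref{H}) is our only standing assumption on the graph. It makes $M$ nonsingular,
since $Mv=0$ implies $v'Hv=0$. Following \cite{CU2016}, let
\[
\alpha=\tfrac12\lambda_{\min}(H),\quad
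\vartheta_{\min}=\min_i\vartheta_i,\quad
\underline\vartheta=\min_i\vartheta_i^{-1},\quad
P=\Theta^{-1}MM'\Theta^{-1},\quad F=M'M .
\]

\subsection{The tracking problem}

The agents have states in $\mathbb R^n$ and obey
\[
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,
\]
with no stability assumption on $A$. Follower $i$ has the tracking error
$\varepsilon_i=x_0-x_i$ and the combinational state
\[
z_i=\sum_{j=1}^N a_{ij}(x_j-x_i)+g_i(x_0-x_i).
\]
It samples $z_i$ at its event times $0=t_0^i<t_1^i<\cdots$ and applies
\begin{equation}\label{control}
u_i=-K\hat z_i,\qquad \hat z_i(t)=z_i(t_k^i)\quad\text{for } t\in[t_k^i,t_{k+1}^i).
\end{equation}
If no event follows $t_k^i$, then $t_{k+1}^i=\infty$ and the sequence ends. The
measurement error is $s_i=\hat z_i-z_i$. Dropping the index denotes stacking, so
that $z=(M\otimes I)\varepsilon$ and
$\|z\|^2\ge\lambda_{\min}(F)\|\varepsilon\|^2$. From
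$\dot\varepsilon_i=A\varepsilon_i+BK\hat z_i$ we obtain
\begin{equation}\label{loop}
\dot z=(I\otimes A)z+(M\otimes BK)\hat z,\qquad \hat z=z+s .
\end{equation}

Each triggering rule below compares a quantity that is reset to zero at an event
with a positive continuous threshold. After any event, all followers are therefore
strictly below their thresholds, and the next event in the network, if any, comes
strictly later. Solving (\ref{loop}) from event to event gives a unique continuous,
piecewise smooth $z$ on a maximal interval $[0,T)$. The endpoint $T$ can be finite
only if infinitely many events precede it.

\begin{definition}
The closed loop is free of Zeno behavior if, for every initial state, $T=\infty$
and $\inf_k(t_{k+1}^i-t_k^i)>0$ for all $i$.
\end{definition}

The aim is to establish this property together with the bound
\begin{equation}\label{goal}
\limsup_{t\to\infty}\sum_{i=1}^N\|x_0(t)-x_i(t)\|^2\le\Delta
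\end{equation}
for every initial state.

\section{Event-triggered tracking under a directed graph $\mathcal G$}
\label{sec:directed}

For symmetric positive definite matrices $R$, $Q$, $Y$, write
\[
S=YBR^{-1}B'Y,\quad c=\underline\vartheta\,\lambda_{\min}(Y),\quad
\alpha_1=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(Y)},\quad
\alpha_2=\frac{\lambda_{\max}(P)\lambda_{\max}^2(S)}{c}.
\]
For positive triggering parameters $\omega$, $\gamma$, $\mu_i$, $\nu_i$,
$\sigma_i$, write
\[
\beta=\frac{\omega\alpha_2}{\alpha},\quad \mu=\max_i\mu_i,\quad
\rho=\alpha_1-\beta-\mu,\quad
\phi(t)=N\gamma+\sum_{i=1}^N\nu_ie^{-\sigma_it}.
\]
The function $\phi$ decreases to $N\gamma$.

\begin{theorem}\label{main}
Suppose that (\ref{H}) holds, that $\rho>0$, and that
\begin{equation}\label{riccati}
YA+A'Y-2\vartheta_{\min}S+Q\le0 .
\end{equation}
Apply (\ref{control}) with $K=-\alpha^{-1}R^{-1}B'Y$ and the event times
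\begin{equation}\label{rule}
t_{k+1}^i=\inf\Big\{t>t_k^i:\ \|z_i(t_k^i)-z_i(t)\|^2\ge
\alpha\omega\big(\mu_i\vartheta_i^{-1}z_i(t)'Yz_i(t)
+\nu_ie^{-\sigma_it}+\gamma\big)\Big\}.
\end{equation}
Then the closed loop is free of Zeno behavior, and (\ref{goal}) holds with
\[
\Delta=\frac{N\gamma}{\underline\vartheta\,\lambda_{\min}(Y)\lambda_{\min}(F)\,\rho}.
\]
\end{theorem}

\begin{remark}\em
The number $\rho$ is the $\rho_{\min}$ of \cite{CU2016}. Thus Theorem~\ref{main} is
\cite[Theorem~1]{CU2016}, with the same gain, rule and $\Delta$, except that the
hypothesis $\sigma_i<\rho$ has been dropped.
\end{remark}

\noindent\emph{Proof of Theorem~\ref{main}:}
Let $W=\Theta^{-1}\otimes Y\ge cI$, $V=z'Wz$ and $C=(\Theta^{-1}M)\otimes S$. Since
$YBK=-S/\alpha$ and $C+C'=H\otimes S$, equation (\ref{loop}) gives, between events,
\[
\dot V=z'\big[\Theta^{-1}\otimes(YA+A'Y)-\alpha^{-1}H\otimes S\big]z
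-2\alpha^{-1}z'Cs .
\]
We have $\alpha^{-1}H\ge2I\ge2\vartheta_{\min}\Theta^{-1}$, so by (\ref{riccati})
the bracket is at most $-\Theta^{-1}\otimes Q\le-\alpha_1W$. Also
$CC'=P\otimes S^2\le\alpha_2W$, and summing the thresholds in (\ref{rule}) gives
$\|s\|^2\le\alpha\omega(\mu V+\phi)$. By the Cauchy--Schwarz inequality and
$2\sqrt{ab}\le a+b$,
\[
\dot V\le-\alpha_1V+2\sqrt{\beta V(\mu V+\phi)}\le\phi-\rho V .
\]
Because $\phi$ decreases, the continuous function
$e^{\rho t}\big(V(t)-\phi(\tau)/\rho\big)$ is nonincreasing for $t\ge\tau$. Hence
\begin{equation}\label{key}
V(t)\le e^{-\rho(t-\tau)}V(\tau)+\phi(\tau)/\rho,\qquad 0\le\tau\le t<T .
\end{equation}

Take $\tau=0$. Then every $z_j$ stays in the ball of radius
$r=\sqrt{(V(0)+\phi(0)/\rho)/c}$ about the origin. So does every $\hat z_j$, being
a past value of $z_j$. By (\ref{loop}), $\|\dot z_i\|\le\eta r$, where
$\eta=\|A\|+\|BK\|\max_j(2d_j+g_j)$. Consecutive events of follower $i$ therefore
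satisfy
\begin{equation}\label{gap}
\sqrt{\alpha\omega\gamma}\le\|z_i(t_{k+1}^i)-z_i(t_k^i)\|
\le\eta r\,(t_{k+1}^i-t_k^i).
\end{equation}
This bounds the inter-event times away from zero, and so $T=\infty$.

Now let $t\to\infty$ and then $\tau\to\infty$ in (\ref{key}), to get
$\limsup V\le N\gamma/\rho$. Since
$V\ge c\,\lambda_{\min}(F)\|\varepsilon\|^2$, the bound (\ref{goal}) follows.
\hfill$\Box$

\medskip
Different parameters can describe the same rule (\ref{rule}). As no condition ties
$\sigma_i$ to $\rho$ any longer, we may apply the theorem to the most favorable
description.

\begin{corollary}\label{rescale}
If $B\ne0$, then Theorem~\ref{main} remains true when $\rho$ is replaced, in the
hypothesis and in $\Delta$, by
\[
\rho_*=\frac{\alpha_1^2}{4\beta}-\mu
=\rho+\frac{(\alpha_1-2\beta)^2}{4\beta}\ge\rho .
\]
\end{corollary}

\noindent\emph{Proof:}
Here $\beta>0$. Put $\theta=\alpha_1/(2\beta)$ and replace
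$(\omega,\mu_i,\nu_i,\gamma)$ by
$(\theta\omega,\mu_i/\theta,\nu_i/\theta,\gamma/\theta)$. The gain and the rule do
not change, while $\rho$ becomes $\alpha_1/2-\mu/\theta=\rho_*/\theta$. Apply
Theorem~\ref{main} to the new parameters.
\hfill$\Box$

\begin{remark}\em
Inequality (\ref{gap}) implies the explicit inter-event estimate in the proof of
\cite[Theorem~1]{CU2016}. That estimate, for $A\ne0$ and $\sigma_i<\rho$, involves
the number $\bar\kappa>0$ defined by
$c\bar\kappa^2=V(0)+\sum_i\nu_i/(\rho-\sigma_i)+N\gamma/\rho$. Since
$r<\bar\kappa$ and $\ln(1+x)\le x$,
\[
t_{k+1}^i-t_k^i\ge\frac{\sqrt{\alpha\omega\gamma}}{\eta r}
>\frac1{\|A\|}\ln\Big(1+\frac{\|A\|\sqrt{\alpha\omega\gamma}}{\eta\bar\kappa}\Big),
\]
and the last expression is the bound of \cite{CU2016}. The logarithm arises there
from the substitution $Az_i=A\hat z_i-As_i$, which puts $\|s_i\|$ into the bound
for its own derivative. The substitution is unnecessary, because $z_i$ and
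$\hat z_i$ lie in the same ball.
\end{remark}

\begin{remark}\em
Under the hypotheses of Theorem~\ref{main}, the proof gives
$\limsup\|z\|^2\le N\gamma/(c\rho)$ and
$\limsup\|s\|^2\le\alpha\omega N\gamma(1+\mu/\rho)$. So $\|z\|$ and $\|\hat z\|$
are eventually at most $b\sqrt\gamma$, for a constant $b$ that depends neither on
$\gamma$ nor on the initial state. From then on, $r$ may be replaced by
$b\sqrt\gamma$ in (\ref{gap}), and $\gamma$ cancels. The late inter-event times
thus have a lower bound independent of $\gamma$, as observed with a different
constant in \cite[Corollary~1]{CU2016}.
\end{remark}

\section{Event-triggered tracking under an undirected graph $\mathcal G$}
\label{sec:undirected}

Theorem~\ref{main} already covers undirected graphs. This section treats the second
rule that \cite{CU2016} proposes for them. Now $M$ is symmetric. Its eigenvalues
are positive by (\ref{H}), because $Mv=\lambda v$ gives
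$v'Hv=2\lambda v'\Theta^{-1}v$. Denote the smallest by $\underline\lambda$ and the
largest by $\overline\lambda$. We keep $S$, $\alpha_1$, $\mu$ and $\phi$ as above,
with all triggering parameters positive, and put
\[
\varpi=\overline\lambda\,\lambda_{\max}(S),\qquad \rho_u=(1-\mu)\alpha_1 .
\]
The rule in \cite{CU2016} divides by $\varpi$, so it presupposes $B\neq0$.

\begin{theorem}\label{second}
Let $\mathcal G$ be undirected and satisfy (\ref{H}). Suppose that $B\ne0$,
$\mu<1$ and
\begin{equation}\label{riccati2}
YA+A'Y-2\underline\lambda S+Q\le0 .
\end{equation}
Apply (\ref{control}) with $K=-R^{-1}B'Y$ and the event times
\begin{equation}\label{rule2}
t_{k+1}^i=\inf\Big\{t>t_k^i:\ 2\varpi\|z_i(t)\|\,\|z_i(t_k^i)-z_i(t)\|\ge
\mu_iz_i(t)'Qz_i(t)+\nu_ie^{-\sigma_it}+\gamma\Big\}.
\end{equation}
Then the closed loop is free of Zeno behavior, and (\ref{goal}) holds with
$\Delta=N\gamma/\big(\rho_u\lambda_{\min}(Y)\,\underline\lambda\,\overline\lambda\big)$.
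\end{theorem}

\begin{remark}\em
The bound in \cite[Theorem~2]{CU2016} has
$\lambda_{\min}(F)=\underline\lambda^2$ in place of
$\underline\lambda\,\overline\lambda$, so it is
$\overline\lambda/\underline\lambda$ times ours. The outline given there uses the
function $z'(I\otimes Y)z$, whose derivative contains products $z_i'Ss_j$ with
$i\ne j$. The rule controls directly only those with $i=j$. With the weight used
below, no other products occur.
\end{remark}

\noindent\emph{Proof of Theorem~\ref{second}:}
Let $\Pi=\overline\lambda M^{-1}$ and
$V=z'(\Pi\otimes Y)z=\overline\lambda\,\varepsilon'(M\otimes Y)\varepsilon$. We
have $\Pi M=\overline\lambda I\ge\underline\lambda\Pi$ and $\Pi\ge I$. Hence
(\ref{loop}), (\ref{riccati2}) and (\ref{rule2}) give, between events,
\begin{align*}
\dot V&=z'\big[\Pi\otimes(YA+A'Y)-2\overline\lambda I\otimes S\big]z
-2\overline\lambda\sum_{i=1}^N z_i'Ss_i\\
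&\le-z'(\Pi\otimes Q)z+\mu z'(I\otimes Q)z+\phi\ \le\ \phi-\rho_uV .
\end{align*}
Thus (\ref{key}) holds with $\rho_u$ in place of $\rho$. As before, $\tau=0$ gives
$\|z_i\|\le r_u$ and $\|\dot z_i\|\le\eta r_u$, where
$r_u^2=(V(0)+\phi(0)/\rho_u)/\lambda_{\min}(Y)$ and $\eta$ is formed with the
present gain. By (\ref{rule2}), consecutive events satisfy
\begin{equation}\label{gap2}
\gamma\le2\varpi\eta r_u^2\,(t_{k+1}^i-t_k^i),
\end{equation}
which excludes Zeno behavior. Letting $t\to\infty$ and then $\tau\to\infty$ gives
$\limsup V\le N\gamma/\rho_u$. Finally,
$V\ge\lambda_{\min}(Y)\underline\lambda\,\overline\lambda\,\|\varepsilon\|^2$.
\hfill$\Box$

\begin{remark}\em
The explicit inter-event formula in \cite[Theorem~2]{CU2016} depends on the initial
state through $z(0)'(I\otimes Y)z(0)$, which can be smaller than our $V(0)$. For
this reason (\ref{gap2}) does not imply that formula for all initial states.
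\end{remark}

\section{Example}
\label{sec:example}

Consider one scalar follower that observes the leader, so $N=n=1$ and $M=1$. Take
\[
\Theta=1,\qquad A=-1,\qquad B=R=Y=1,\qquad Q=4 .
\]
Then (\ref{riccati}) holds with equality, $\alpha=\alpha_2=1$, $\alpha_1=4$ and
$K=-1$. Choose $\omega=2$, $\mu_1=\nu_1=\gamma=1$ and $\sigma_1=\frac12$. These
values also meet the hypotheses of \cite{CU2016}, and they give $\rho=\rho_*=1$ and
$\Delta=1$.

Here $z=\varepsilon$. Starting from $z(0)=1$, we have $\dot z=-z-1$, and hence
$z(t)=2e^{-t}-1$, until the next event. That event never occurs, because
\[
s^2=(1-z)^2\le2(z^2+1)<2(z^2+e^{-t/2}+1).
\]
Therefore $\varepsilon(t)^2\to1=\Delta$. So the bounds in Theorem~\ref{main} and
Corollary~\ref{rescale} cannot be multiplied by any universal factor smaller than
one.

The same closed loop is described by $\omega=1$ and $\mu_1=\nu_1=\gamma=2$. For
these values Theorem~\ref{main} gives $\Delta=2$, while Corollary~\ref{rescale}
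returns the exact value $1$.

\section{Conclusions}
\label{sec:concl}

Both assertions of the main theorem of \cite{CU2016} follow from the single
estimate (\ref{key}). Started at time zero, it confines the combinational states
and their samples to one ball, which bounds their speed and separates the events.
Started at a late time, it gives the tracking bound. The argument uses only that
the thresholds have a positive floor and that $\phi$ decreases to $N\gamma$, which
is why their decay rates need no upper limit. With a different weight in the
Lyapunov function, it also gives bounded tracking and excludes Zeno behavior for
the rule designed for undirected graphs.

\end{document}
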